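\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Sampling Dynamics of Diffusion Models with Antithetic Noise: Negative Correlation without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples that a diffusion model generates from opposite noises are observed to be negatively correlated. The effect has been reported as universal and attributed to a conjectured odd symmetry of the score. This letter proves universality for the stochastic sampler. In every dimension, and for every data distribution with an exponential moment, the variance-weighted correlation is strictly negative. It is at most $-e^{-4\kappa}$, where $\kappa$ is the relative entropy per coordinate to a white Gaussian, and the constant $4$ is optimal. For bounded data, negativity survives time discretization and an arbitrary learned score, up to a term proportional to the root mean square error. Symmetry plays no role in these results, and approximate symmetry does not imply strong correlation: we give data whose exact score is asymptotically odd at all noise levels while the correlation is arbitrarily close to zero. For the deterministic sampler, we prove negativity when $\kappa<\frac12\log2$ and show that an arbitrarily small score error can make the two samples identical.
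\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iffusion} models turn Gaussian noise into data by following either a stochastic differential equation \cite{ho,song} or an ordinary one \cite{song,ddim}. Jia et al.\ \cite{jia} found that negating the noise produces a second sample that is strongly negatively correlated with the first, across datasets and architectures. Such antithetic pairs \cite{hammersley} reduce Monte Carlo error and increase diversity at no extra cost. A sampler is a highly nonlinear map, however, and a nonlinear map can send opposite inputs to the same output. Whether the negative sign is guaranteed, and why, has remained open.

The explanation proposed in \cite{jia} is the \emph{symmetry conjecture}: the learned score is approximately odd, up to a constant shift. Later work builds on this conjecture \cite{shashaani}, proves the optimality of repulsive noise couplings for linear features of the noise \cite{couple}, or shows that antithetic sampling helps whenever the variance-weighted correlation is negative and then measures that correlation \cite{ruiperez}. To our knowledge, the existing proofs of negativity need a map that is nearly odd or monotone in each coordinate. Neither property holds for general data.

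This work shares the theme of negatively correlated noise with the analysis of contrastive learning by Meng and Wang \cite{meng}. They feed correlated noises to the two branches of a nonlinear network. In the diffusion coefficient of their limiting dynamics, the noise correlation multiplies the mean product of the sensitivities of the two branches, and negatively correlated noises can lower the gradient variance. An antithetic pair is also a two-branch system, and we isolate a similar cross term. Here the sensitivities are posterior covariance matrices, so the trace of their product has a fixed sign, however far apart the branches move. Our contributions are the following.

\begin{itemize}
\item We prove that negatively correlated noises always give negatively correlated outputs in the stochastic sampler. The strength is bounded below in terms of entropy, with an optimal exponent, and by a universal constant for isotropic log-concave data.
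\item We extend negativity to learned and discretized samplers, with no Lipschitz, symmetry or gradient assumption on the network.
\item We solve a two-class model in the high-dimensional limit. It shows that an approximately odd score does not imply a strong correlation, for either sampler.
\item We show that an accurate score does not guarantee negativity for the deterministic sampler. With the exact score we prove negativity under an entropy condition. Whether that condition can be dropped is not settled here.
\end{itemize}

The main tool is stochastic localization \cite{eldan}, which is the stochastic sampler in different coordinates \cite{montanari}. Its martingale representation has been used to build couplings in \cite{emz,em}. Our determinant argument resembles the transport proof of the entropy power inequality \cite{rioul}, and score errors are converted to path divergences as in \cite{chen}. The bound for the deterministic sampler adapts the heat-flow proof of Talagrand's inequality \cite{otto} and its dimensional form \cite{bakry}. The two-class model uses the speciation transition of diffusion models \cite{biroli}, which resembles the early choice between attraction regions seen in \cite{meng}.

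Section~\ref{sec:model} defines the samplers. Section~\ref{sec:dyn} states the main theorems. Section~\ref{sec:ana} examines symmetry and the deterministic sampler, and Section~\ref{sec:con} concludes. Complete proofs are in the supplementary material.

\section{Data and Sampling Models}\label{sec:model}

\subsection{Data Model}

The data $X\in\R^N$ has law $\mu$, mean $\bar x$ and covariance $\Sigma\ne0$. For conditional generation, $\mu$ is the conditional law. We describe noisy data by the \emph{observation process}
\begin{equation}\label{eq:obs}
y_t=tX+W_t,\qquad t\ge0,
\end{equation}
where $W$ is an independent standard Brownian motion. Thus $y_t/t$ is the data plus Gaussian noise of variance $1/t$. The exact denoiser and the posterior covariance are
\[
m(y,t)=\E[X\mid y_t=y],\qquad \Gamma(y,t)=\Cov(X\mid y_t=y).
\]
The score at noise level $\sigma=t^{-1/2}$ is $s_\sigma(x)=t\,(m(tx,t)-x)$.

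\subsection{Two-Branch Samplers}

The \emph{stochastic sampler} is the reverse-time equation of \cite{song}, up to a deterministic change of time and scale \cite{montanari}. We run two branches,
\begin{equation}\label{eq:sde}
\dd y^{(\ell)}_t=m(y^{(\ell)}_t,t)\,\dd t+\dd B^{(\ell)}_t,\qquad y^{(\ell)}_0=0,\qquad \ell=1,2,
\end{equation}
with outputs $X^{(\ell)}=\lim_{t\to\infty}m(y^{(\ell)}_t,t)$. The noises are related by $B^{(2)}=cB^{(1)}+\sqrt{1-c^2}\,B'$, where $B^{(1)}$ and $B'$ are independent standard Brownian motions. Each output has law $\mu$. The antithetic pair is $c=-1$, meaning that the initial noise and all later injected noises are negated. The Euler scheme for \eqref{eq:sde} is the ancestral sampler of \cite{ho}.

The \emph{deterministic sampler} \cite{song,ddim}, also known as the heat-flow map \cite{kim}, uses the variables $\lambda=\sqrt t$ and $u=y/\lambda$:
\begin{equation}\label{eq:ode}
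\tfrac{\dd}{\dd\lambda}u(\lambda)=m(\lambda u(\lambda),\lambda^2),\qquad u(0)=z\sim\cN(0,I_N),\qquad \cT(z)=\lim_{\lambda\to\infty}u(\lambda)/\lambda .
\end{equation}
Its antithetic pair is $X^{(1)}=\cT(z)$, $X^{(2)}=\cT(-z)$.

\section{Correlation Dynamics of the Stochastic Sampler}\label{sec:dyn}

\subsection{Assumptions}

A.1 \emph{Light tails:} $\E e^{a|X|}<\infty$ for some $a>0$. This is assumed throughout and makes \eqref{eq:sde} well posed.

A.2 \emph{Regular flow:} For statements about \eqref{eq:ode}, $\mu$ has bounded support or is a finite Gaussian mixture.

A.3 \emph{Learned sampler:} For Theorem~\ref{thm:learned}, $|X|\le R$. On a finite interval $[0,T]$, the drift in \eqref{eq:sde} is replaced by a progressively measurable functional $\hat m_t$ of the path. It grows at most linearly in $\sup_{s\le t}|y_s|$, and the equation has a strong solution. The output $\hat X$ is a measurable functional of the path with $|\hat X|\le R$.

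A.3 covers every measurable network with bounded outputs on every time grid, by taking $\hat m_t$ to be the network output at the last grid point.

\subsection{Performance Metric and Order Parameters}

We measure a pair by
\begin{equation}\label{eq:rho}
\rho\overset{\text{def}}{=}\frac{\tr\Cov(X^{(1)},X^{(2)})}{\tr\Sigma},
\end{equation}
the variance-weighted average of the correlations of individual coordinates. Compared with two independent samples, the mean squared error of the pair average is multiplied by $1+\rho$, and the mean squared distance within the pair by $1-\rho$.

Write $\Gamma^{(\ell)}_t=\Gamma(y^{(\ell)}_t,t)$. The order parameter is the overlap
\begin{equation}\label{eq:G}
G\overset{\text{def}}{=}\frac1{\tr\Sigma}\int_0^\infty\E\tr\big(\Gamma^{(1)}_t\Gamma^{(2)}_t\big)\,\dd t .
\end{equation}
We bound it by two quantities that depend on the data alone. The first is the entropy deficit per coordinate,
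\[
\kappa=\tfrac1N\KL\big(\mu\,\|\,\cN(\bar x,\bar\sigma^2I_N)\big)\in[0,\infty],\qquad \bar\sigma^2=\tr\Sigma/N .
\]
The second is built from the error covariance $V_t=\E\,\Gamma(y_t,t)$ of the denoiser:
\[
g(t)=2\|V_t\|_F^2+\tfrac{\dd}{\dd t}\tr V_t,\qquad g_+=\max(g,0).
\]

\subsection{Sign and Strength of the Correlation}

\begin{theorem}\label{thm:sign}
Under A.1, the outputs of the stochastic sampler satisfy
\begin{equation}\label{eq:identity}
\Cov(X^{(1)},X^{(2)})=c\int_0^\infty\E\big[\Gamma^{(1)}_t\Gamma^{(2)}_t\big]\,\dd t .
\end{equation}
Consequently $\rho=cG$ with $0<G\le1$. In particular, $\rho<0$ whenever $c<0$.
\end{theorem}

The overlap depends on the joint law of the branches, and hence on $c$. The following bounds do not.

\begin{theorem}\label{thm:strength}
Under A.1, for every $c\in[-1,1]$,
\begin{equation}\label{eq:strength}
G\ \ge\ e^{-4\kappa}\qquad\text{and}\qquad G\ \ge\ \frac1{\tr\Sigma}\int_0^\infty g_+(t)\,\dd t .
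\end{equation}
Moreover, there is a universal constant $G_0>0$ such that $G\ge G_0$ for every isotropic log-concave $\mu$ in every dimension.
\end{theorem}

The second bound equals $1$ for every Gaussian law. It needs no density, so it also applies to data on a manifold.

Both theorems extend to $K$ branches whose noises have pairwise correlation $-1/(K-1)$, because they apply to each pair. Expanding the square gives
\[
\E\Big|\frac1K\sum_{\ell=1}^KX^{(\ell)}-\bar x\Big|^2=(1-G)\,\frac{\tr\Sigma}{K}\le(1-e^{-4\kappa})\,\frac{\tr\Sigma}{K}.
\]
So this coupling strictly improves on independent sampling for every $K\ge2$.

\subsection{Learned Scores and Discrete Time}

We measure errors on the observation process \eqref{eq:obs}, as in training:
\[
\varepsilon_1^2=\E\int_0^T|\hat m_t-m(y_t,t)|^2\,\dd t,\qquad \varepsilon_2=\tfrac1R\,\E|\hat X-m(y_T,T)| .
\]
The first quantity includes the estimation, initialization and discretization errors. It is the path divergence used in the convergence theory of diffusion models \cite{chen}.

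\begin{theorem}\label{thm:learned}
There is a universal constant $C$ such that, under A.3 and for every $c\in[-1,0]$,
\[
\tr\Cov(\hat X^{(1)},\hat X^{(2)})\ \le\ c\int_0^Tg_+(t)\,\dd t+CR^2(\varepsilon_1+\varepsilon_2).
\]
\end{theorem}

This does not follow by applying Girsanov's theorem to the pair. At $c=-1$ one path determines the other, so the exact and learned joint laws can be mutually singular. Instead, we evaluate the exact denoiser along each learned branch. Its martingale part keeps the sign structure of \eqref{eq:identity}, and its drift can be bounded one branch at a time.

\section{Analysis of Symmetry and of the Deterministic Sampler}\label{sec:ana}

In this section all pairs are antithetic.

\subsection{A nearly odd score does not force a strong correlation}

We quantify the symmetry conjecture by the defect
\[
\mathcal D=\sup_{\sigma>0}\frac{\E|s_\sigma(x)+s_\sigma(-x)|^2}{\E|s_\sigma(x)|^2},\qquad x=X+\sigma Z,\quad Z\sim\cN(0,I_N).
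\]
A small defect means that the score is approximately odd at every noise level, with no shift needed.

Fix $0<\delta<1$ and $0<\theta\le\pi/4$. Let $O_\theta$ be the planar rotation by $\theta$, and put $A_\pm=O_{\pm\theta}\operatorname{diag}(1,\delta)O_{\pm\theta}^\T$. Let $N=2n+1$ and $D=n^{3/8}$. Draw a uniform class label $S\in\{\pm1\}$. Given $S$, draw $X=(X_0,X_*)$ with independent parts
\begin{equation}\label{eq:mix}
X_0\sim\cN(DS,1),\qquad X_*\sim\cN(0,I_n\otimes A_S).
\end{equation}
Thus $X_*$ consists of $n$ blocks of two coordinates. Write $\sym M=(M+M^\T)/2$.

\begin{prop}\label{prop:mix}
For the model \eqref{eq:mix} with its exact score, $\mathcal D\to0$ as $n\to\infty$. The cross-covariance between the two branches of any one block converges to
\[
-\sym\int_0^\infty A_+(I+tA_+)^{-1}A_-(I+tA_-)^{-1}\dd t\qquad\text{or}\qquad-\sym\big(A_+^{1/2}A_-^{1/2}\big)
\]
for the stochastic or the deterministic sampler, respectively. Hence
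\begin{equation}\label{eq:rholimit}
\rho\to-\cos^22\theta-\frac{2k}{1+\delta}\sin^22\theta,
\end{equation}
with $k=\delta\log(1/\delta)/(1-\delta)$ in the first case and $k=\sqrt\delta$ in the second.
\end{prop}

The coordinate $X_0$ carries a vanishing share of the variance, but it is resolved first and sends the branches to opposite classes. After that, the second branch is no longer near the negative of the first, so the oddness of the score does not constrain it.

\paragraph*{Example 1} Take $\theta=\pi/4$ and $\delta$ small. Then $\mathcal D\to0$, while the limit of $\rho$ is arbitrarily close to $0$ for both samplers. The differential entropy of $X$ is within $\log2$ of that of one class, so $e^{-4\kappa}\to4\delta/(1+\delta)^2$. Also $G\to2\delta\log(1/\delta)/(1-\delta^2)$. As $\delta\to0$ these limits satisfy $G\sim2\kappa e^{-4\kappa}$. Therefore the constant $4$ in Theorem~\ref{thm:strength} cannot be reduced.

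\paragraph*{Example 2} As $\delta\to0$ with $\theta$ fixed, both limiting cross-covariances tend to $-\cos2\theta\operatorname{diag}(\cos^2\theta,-\sin^2\theta)$. The second coordinate of every block then has correlation $+\cos2\theta$. For small $\theta$, about half of all coordinates have correlation near $+1$, although $\rho$ is near $-1$. So the negative sign in Theorem~\ref{thm:sign} does not extend from the trace to individual coordinates.

\subsection{The deterministic sampler is anticorrelated for high-entropy data}

\begin{prop}\label{prop:ode}
Under A.2, the deterministic sampler with the exact score satisfies $\rho\le1-2e^{-2\kappa}$. In particular, $\rho<0$ if $\kappa<\frac12\log2$.
\end{prop}

\subsection{A small score error can reverse the deterministic sampler}

\begin{prop}\label{prop:fragile}
Let $\mu$ be uniform on the unit circle in $\{0\}\times\R^2$. For every $\varepsilon>0$ there is a denoiser $\hat m(y,t)$ satisfying A.3, with $\varepsilon_1\le\varepsilon$ for every $T$, such that the following holds. When $\hat m$ is used in \eqref{eq:ode}, the trajectory has the exact marginal law at every time, the output has law $\mu$, and $X^{(1)}=X^{(2)}$ almost surely.
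\end{prop}

The error is a slow rotation spread over a long range of high noise levels, of length $O(\varepsilon^{-2})$ in $\log\sigma$. Used in the stochastic sampler with output $\hat X=m(y_T,T)$, the same denoiser gives $\tr\Cov(\hat X^{(1)},\hat X^{(2)})\le C\varepsilon$ by Theorem~\ref{thm:learned}. That theorem therefore has no deterministic counterpart.

\section{Conclusion}\label{sec:con}

Antithetic noise makes the outputs of the stochastic diffusion sampler negatively correlated for all light-tailed data. The reason is that the Jacobian of the exact denoiser is a covariance matrix. Entropy controls the strength of the effect, and the sign is stable under learning and discretization errors. Approximate symmetry of the score is not needed for the sign and is not sufficient for a strong correlation. We make no claim about whether particular trained networks are nearly odd.

For the deterministic sampler, score accuracy alone gives no guarantee. The sign under the perfectly exact score remains open for general data with $\kappa\ge\frac12\log2$.

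\newpage
\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{S-\arabic{equation}}
\renewcommand{\thesection}{S-\Roman{section}}

This supplement contains the proofs. Section~\ref{app:exact} proves Theorems~\ref{thm:sign} and~\ref{thm:strength}, Section~\ref{app:learned} proves Theorem~\ref{thm:learned}, and Section~\ref{app:ana} proves the three propositions. We write $h$ for differential entropy, $\Phi$ for the standard normal distribution function, and $\langle A,B\rangle=\tr(A^\T B)$. Standard stochastic calculus is used as in \cite{ks}.

\section{Proofs of Theorems 1 and 2}\label{app:exact}

\subsection{Martingale Representation}

We first recall the basic facts of stochastic localization \cite{eldan,montanari}. Let
\[
\varphi(y,t)=\log\E\exp\big(X^\T y-t|X|^2/2\big).
\]
By Bayes' rule, $m=\nabla\varphi$ and $\Gamma=\nabla^2\varphi\succeq0$. By A.1, $\varphi$ is smooth for $t>0$, and up to $t=0$ when $|y|<a$. The drift is therefore locally Lipschitz along every continuous path that starts at $0$, which gives pathwise uniqueness for \eqref{eq:sde}.

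For the observation process, $m(y_t,t)=\E[X\mid y_s,s\le t]$, and the innovation $y_t-\int_0^tm(y_s,s)\dd s$ is a Brownian motion. So \eqref{eq:obs} is a weak solution. By the Yamada--Watanabe theorem, each branch is a strong solution with the law of \eqref{eq:obs}.

Differentiating under the expectation gives $\partial_t\varphi+\frac12\Delta\varphi+\frac12|\nabla\varphi|^2=0$. Its gradient is $\partial_tm+\frac12\Delta m+\Gamma m=0$. By It\^o's formula, along \emph{any} continuous semimartingale $y$ that starts at $0$ and has quadratic variation $tI$,
\begin{equation}\label{eq:ito}
\dd\,m(y_t,t)=\Gamma(y_t,t)\,\big(\dd y_t-m(y_t,t)\,\dd t\big).
\end{equation}
For \eqref{eq:obs} we have $y_t/t\to X$, so the martingale $m(y_t,t)$ converges to $X$ almost surely and in $L^2$. Hence $X^{(\ell)}\sim\mu$ and
\begin{equation}\label{eq:rep}
X^{(\ell)}=\bar x+\int_0^\infty\Gamma^{(\ell)}_t\,\dd B^{(\ell)}_t,\qquad
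\tr V_t=\int_t^\infty\E\|\Gamma^{(\ell)}_s\|_F^2\,\dd s .
\end{equation}
In particular $\int_0^\infty\E\|\Gamma^{(\ell)}_t\|_F^2\dd t=\tr\Sigma$, and $g(t)=2\|V_t\|_F^2-\E\|\Gamma^{(\ell)}_t\|_F^2$ for almost every $t$.

\subsection{The Cross Term}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Both integrals in \eqref{eq:rep} are $L^2$ martingales in the joint filtration of the two noises, whose cross variation is $c\,tI$. The It\^o isometry gives \eqref{eq:identity}, and its trace is $\rho=cG$.

For positive semidefinite $A,B$ we have $\tr(AB)=\|A^{1/2}B^{1/2}\|_F^2\ge0$. The process $\tr(\Gamma^{(1)}_t\Gamma^{(2)}_t)$ is thus nonnegative. It is continuous and equals $\|\Sigma\|_F^2>0$ at $t=0$, so $G>0$. Cauchy--Schwarz and \eqref{eq:rep} give $G\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
For the first bound assume $\kappa<\infty$, so that $h(X)=\frac N2\log(2\pi e\bar\sigma^2)-N\kappa$. The capacity bound for the Gaussian channel gives $I(X;y_t)\le\frac N2\log(1+t\bar\sigma^2)$. Gaussians maximize entropy at a given covariance. Applying this to each posterior,
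\[
\tfrac12\,\E\log\det\big(2\pi e\,\Gamma(y_t,t)\big)\ \ge\ h(X\mid y_t)=h(X)-I(X;y_t).
\]
The positive part of the logarithm is integrable because $\E\tr\Gamma\le\tr\Sigma$. For each branch we obtain
\[
\frac1N\,\E\log\det\Gamma^{(\ell)}_t\ \ge\ \log\frac{\bar\sigma^2e^{-2\kappa}}{1+t\bar\sigma^2}.
\]
A product of two positive semidefinite matrices has nonnegative eigenvalues. The arithmetic--geometric mean inequality and then Jensen's inequality give
\[
\E\tr\big(\Gamma^{(1)}_t\Gamma^{(2)}_t\big)\ \ge\ N\,\E\exp\Big(\frac{\log\det\Gamma^{(1)}_t+\log\det\Gamma^{(2)}_t}{N}\Big)\ \ge\ \frac{N\bar\sigma^4e^{-4\kappa}}{(1+t\bar\sigma^2)^2}.
\]
The integral of the right side is $N\bar\sigma^2e^{-4\kappa}=e^{-4\kappa}\tr\Sigma$.

For the second bound, define
\[
\psi_t(A)=2\langle A,V_t\rangle-\|V_t\|_F^2-\tfrac12\|A\|_F^2 .
\]
Expanding $\|A+B-2V_t\|_F^2\ge0$ shows that $\langle A,B\rangle\ge\psi_t(A)+\psi_t(B)$. For positive semidefinite $A,B$ it follows that
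\begin{equation}\label{eq:split}
\tr(AB)\ \ge\ \mathbf 1\{g(t)>0\}\,\big(\psi_t(A)+\psi_t(B)\big).
\end{equation}
Since $\E\psi_t(\Gamma^{(\ell)}_t)=g(t)/2$, taking expectations and integrating proves the bound.

Finally, the slicing theorem of Klartag and Lehec \cite{klartag}, in its entropy form, provides a universal $C_0$ such that $h(X)\ge-C_0N$ for every log-concave $X$ in $\R^N$ with identity covariance. For such data $\kappa\le C_0+\frac12\log(2\pi e)$, and the first bound gives $G_0$.
\end{proof}

\section{Proof of Theorem 3}\label{app:learned}

Here $C$ denotes universal constants. Let $P$ be the law of \eqref{eq:obs} on $[0,T]$, and let $Q$ be the law of one learned branch. Both drifts grow at most linearly, so Girsanov's theorem applies under the Bene\v{s} condition and gives $\KL(P\|Q)=\varepsilon_1^2/2$.

Let $p,q$ be the densities of $P,Q$. We have $\int(\sqrt p-\sqrt q)^2\le\KL(P\|Q)$. Factoring $p-q$ and using Cauchy--Schwarz, every path functional $F$ satisfies
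\begin{equation}\label{eq:hell}
|\E_PF-\E_QF|\le\varepsilon_1\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big).
\end{equation}

Write $m_t=m(y_t,t)$ and $\Gamma_t=\Gamma(y_t,t)$, and define the path functionals
\[
\Delta_t=\int_0^t\Gamma_s(\hat m_s-m_s)\,\dd s,\qquad \tau=T\wedge\inf\{t:|\Delta_t|\ge R\},\qquad\tilde\Gamma_t=\Gamma_t\mathbf 1\{t\le\tau\},
\]
\[
M_t=m_{t\wedge\tau}-\bar x-\Delta_{t\wedge\tau},\qquad \zeta=\hat X-\bar x-M_T=\hat X-m_\tau+\Delta_\tau .
\]
Since $|m_t|\le R$, both $|M_t|$ and $|\zeta|$ are at most $3R$. Along a learned branch, \eqref{eq:ito} shows that $M_t=\int_0^t\tilde\Gamma_s\,\dd B_s$. This is a bounded martingale with mean zero.

\begin{claim}\label{cl:rem}
$P(\tau<T)\le\varepsilon_1$ and $\E_Q|\zeta|\le CR(\varepsilon_1+\varepsilon_2)$.
\end{claim}

\begin{proof}
By Cauchy--Schwarz and \eqref{eq:rep}, $\E_P\sup_{t\le T}|\Delta_t|\le\sqrt{\tr\Sigma}\,\varepsilon_1\le R\varepsilon_1$. Markov's inequality gives the first statement. Next,
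\[
|\zeta|\le|\hat X-m_T|+2R\,\mathbf 1\{\tau<T\}+|\Delta_\tau|,
\]
so $\E_P|\zeta|\le R\varepsilon_2+3R\varepsilon_1$. Now apply \eqref{eq:hell} to $|\zeta|\le3R$.
\end{proof}

\begin{claim}\label{cl:main}
The functional $F=\int_0^T\mathbf 1\{g(t)>0\}\,\psi_t(\tilde\Gamma_t)\,\dd t$ satisfies $\E_QF\ge\frac12\int_0^Tg_+\dd t-CR^2\varepsilon_1$.
\end{claim}

\begin{proof}
By Jensen's inequality and \eqref{eq:rep}, $\int_0^\infty\|V_t\|_F^2\dd t\le R^2$. Also $\psi_t(A)-\psi_t(0)\le2\|V_t\|_F^2$ for all $A$. Replacing $\Gamma_t$ by $\tilde\Gamma_t$ therefore lowers the integral by at most $2R^2\mathbf 1\{\tau<T\}$. By Claim~\ref{cl:rem},
\[
\E_PF\ge\tfrac12\int_0^Tg_+\,\dd t-2R^2\varepsilon_1 .
\]

To pass to $Q$, put $U_t=\int_0^t\|\tilde\Gamma_s\|_F^2\dd s$, so that $|F|\le2R^2+\frac32U_T$. Consider the conditional expectation of $U_T-U_t$ given the path up to $t$. Under $P$ it is at most $\tr\Gamma_t\le R^2$. Under $Q$ it equals the conditional expectation of $|M_T|^2-|M_t|^2$, which is at most $9R^2$. The identity $U_T^2=2\int_0^T(U_T-U_t)\,\dd U_t$ then gives $\E U_T^2\le2(9R^2)^2$ under both laws. Thus both norms in \eqref{eq:hell} are at most $CR^2$.
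\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Evaluate these functionals on the two learned branches. Each has law $Q$. The It\^o isometry, \eqref{eq:split}, Claim~\ref{cl:main} and $c\le0$ give
\[
\E\langle M^{(1)}_T,M^{(2)}_T\rangle=c\,\E\int_0^T\tr\big(\tilde\Gamma^{(1)}_t\tilde\Gamma^{(2)}_t\big)\dd t\le2c\,\E_QF\le c\int_0^Tg_+\,\dd t+CR^2\varepsilon_1 .
\]
Now expand the covariance of $\hat X^{(\ell)}=\bar x+M^{(\ell)}_T+\zeta^{(\ell)}$. Every remaining term pairs some $\zeta^{(\ell)}$ with a vector of norm at most $6R$. By Claim~\ref{cl:rem}, their sum is at most $CR^2(\varepsilon_1+\varepsilon_2)$.
\end{proof}

\section{Proofs for Section IV}\label{app:ana}

Under A.2, the velocity in \eqref{eq:ode} is smooth and grows at most linearly on bounded intervals of $\lambda$. It equals $\E[X\mid\lambda X+Z=u]$, so the laws of $\lambda X+Z$ solve its continuity equation. Hence $u(\lambda)$ has the law of $\lambda X+Z$, and $\lambda u(\lambda)$ has the law of $y_{\lambda^2}$.

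Let $r(\lambda)=u-\lambda m(\lambda u,\lambda^2)=\E[Z\mid\lambda X+Z=u]$, evaluated at $u=u(\lambda)$. Then $\E|r|^2\le N$ and $(u/\lambda)'=-r/\lambda^2$. Therefore $\cT(z)$ exists almost surely, has law $\mu$, and satisfies
\begin{equation}\label{eq:tail}
\big(\E|\cT(z)-u(\Lambda)/\Lambda|^2\big)^{1/2}\le\sqrt N/\Lambda\qquad\text{for all }\Lambda>0 .
\end{equation}

\subsection{A nearly odd score does not force a strong correlation}

In this subsection, the subscripts $0$ and $*$ denote the two parts of a vector, and time is written as an argument. Constants may depend on $\delta$ and $\theta$. Limits are taken as $n\to\infty$.

Put $H_\pm(t)=I_n\otimes A_\pm(I+tA_\pm)^{-1}$, and let $\pi_\pm$ be the posterior class probabilities. Since $A_+$ and $A_-$ have the same eigenvalues, Gaussian conditioning gives
\begin{equation}\label{eq:mixdrift}
\begin{gathered}
\pi_+-\pi_-=\tanh\Big(\frac{Dy_0}{1+t}+\xi\Big),\qquad \xi=\tfrac14\,y_*^\T(H_+-H_-)y_*,\\
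m_0=\frac{y_0+D(\pi_+-\pi_-)}{1+t},\qquad m_*=(\pi_+H_++\pi_-H_-)\,y_* .
\end{gathered}
\end{equation}
Let $b(y_0,t)$ be the value of $m_0$ when $\xi=0$. It is odd and $2D^2$-Lipschitz in $y_0$, and $|m_0-b|\le D|\xi|$.

Under \eqref{eq:obs}, given $S$, the blocks of $y_*(t)$ are independent with law $\cN(0,tI+t^2A_S)$. Because $\tr H_+=\tr H_-$, the conditional mean and variance of $\xi$ are both $O(nt^2)$ for $t\le1$. As $D^2\gg\sqrt n$, for every fixed $L\ge1$,
\begin{equation}\label{eq:xi}
\sup_{t\le L^2/D^2}\E|\xi(t)|\to0 .
\end{equation}

\begin{claim}\label{cl:sde}
Fix $L\ge1$ and let $t_0=L^2/D^2$. For a stochastic branch with noise $B$ and output $X$, there is a sign $\hat S$, an odd functional of $B_0$ on $[0,t_0]$, such that
\[
\limsup_{n\to\infty}\frac1n\,\E\Big|X_*-\int_{t_0}^\infty H_{\hat S}(t)\,\dd B_*(t)\Big|^2\le4\,\Phi(-L).
\]
\end{claim}

\begin{proof}
Solve $\dd\tilde y=b(\tilde y,t)\dd t+\dd B_0$ from $0$, and set $\hat S=\sign\tilde y(t_0)$. It is nonzero almost surely, and it is odd in $B_0$. Gr\"onwall's inequality and \eqref{eq:xi} give
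\[
D\,\E|y_0(t_0)-\tilde y(t_0)|\le e^{2L^2}D^2\int_0^{t_0}\E|\xi(t)|\,\dd t\to0 .
\]
The variable $Dy_0(t_0)$ is an equal mixture of $\cN(\pm L^2,L^2(1+t_0))$, so its density is bounded by $1$. Hence $\hat S$ equals $\check S=\sign y_0(t_0)$ with probability tending to one.

Computing on the observation process, for all $t\ge t_0$,
\[
\E\pi_{\check S}(t)=\Prob(S=\check S)=\Phi\big(L/\sqrt{1+t_0}\big).
\]
Thus $\E\pi_{\hat S}(t)\ge\Phi(L)-o(1)$, uniformly in $t\ge t_0$.

Call the stochastic integral in the claim $\tilde X_*$. Since $\|H_+\|_F=\|H_-\|_F$,
\[
\E|\tilde X_*|^2=\int_{t_0}^\infty\|H_+(t)\|_F^2\,\dd t=\tr H_+(t_0)=n(1+\delta)(1-o(1)),\qquad \E|X_*|^2=n(1+\delta).
\]
By the law of total covariance, the posterior covariance of $X_*$ satisfies $\Gamma_{**}\succeq\pi_+H_++\pi_-H_-\succeq\pi_{\hat S}H_{\hat S}$. So \eqref{eq:rep} gives
\[
\E\langle X_*,\tilde X_*\rangle=\int_{t_0}^\infty\E\tr(\Gamma_{**}H_{\hat S})\,\dd t\ge\big(\Phi(L)-o(1)\big)\,\E|\tilde X_*|^2 .
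\]
Expanding the square proves the claim.
\end{proof}

\begin{claim}\label{cl:ode}
For the deterministic sampler, let $\hat S=\sign z_0$. Then $\E|\cT(z)_*-(I_n\otimes A_{\hat S}^{1/2})z_*|^2=o(n)$.
\end{claim}

\begin{proof}
\emph{The class is chosen early.} Fix $L\ge1$ and put $\lambda_0=L/D$. The solution of $\tilde u'=b(\lambda\tilde u,\lambda^2)$ with $\tilde u(0)=z_0$ keeps the sign $\hat S$, because $0$ is an equilibrium. By Gr\"onwall's inequality and \eqref{eq:xi},
\[
\E|u_0(\lambda_0)-\tilde u(\lambda_0)|\le e^{L^2}D\int_0^{\lambda_0}\E|\xi(\lambda^2)|\,\dd\lambda\to0 .
\]
Let $\chi$ denote clipping to $[-1,1]$. The variable $u_0(\lambda)$ is an equal mixture of $\cN(\pm\lambda D,1+\lambda^2)$. Hence $\chi(u_0(\lambda_0))=\hat S$ except with probability at most $\Phi(1-L)+o(1)$.

\emph{The choice persists.} By \eqref{eq:mixdrift}, $|u_0'|\le2D$ whenever $|u_0|\le1$. For fixed $\lambda>0$ and large $n$,
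\[
\E\big|\chi(u_0(\lambda))-\chi(u_0(\lambda_0))\big|\le2D\int_{\lambda_0}^\lambda\Prob(|u_0(s)|\le1)\,\dd s\le2\int_L^\infty\Phi\Big(\frac{1-x}{\sqrt{1+\lambda^2}}\Big)\dd x .
\]
Letting $n\to\infty$ and then $L\to\infty$ shows that $\Prob(\sign u_0(\lambda)=\hat S)\to1$. At this time the mean posterior probability of the class $\sign u_0(\lambda)$ is $\Phi(\lambda D/\sqrt{1+\lambda^2})\to1$. So $\pi_{\hat S}\to1$ in probability for each fixed $\lambda>0$.

\emph{The remaining coordinates move linearly.} The vector $v(\lambda)=(I_n\otimes(I+\lambda^2A_{\hat S})^{1/2})z_*$ solves $v'=\lambda H_{\hat S}v$, while $u_*'=\lambda(\pi_+H_++\pi_-H_-)u_*$. Here $0\preceq H_\pm\preceq(1+\lambda^2)^{-1}I$ and $|v|\le\sqrt{1+\lambda^2}\,|z_*|$. Consequently
\[
|(u_*-v)'|\le\frac{\lambda}{1+\lambda^2}\big(|u_*-v|+(1-\pi_{\hat S})|v|\big),
\qquad
|u_*(\Lambda)-v(\Lambda)|\le\sqrt{1+\Lambda^2}\,|z_*|\int_0^\Lambda(1-\pi_{\hat S})\,\dd\lambda .
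\]
For fixed $\Lambda$, the last expression is $o(\sqrt n)$ in $L^2$, by bounded convergence and $\E|z_*|^4=O(n^2)$. Finally, $|v(\Lambda)/\Lambda-(I_n\otimes A_{\hat S}^{1/2})z_*|\le|z_*|/\Lambda$. Combine this with \eqref{eq:tail} and let $\Lambda\to\infty$.
\end{proof}

\begin{claim}\label{cl:defect}
$\mathcal D\to0$.
\end{claim}

\begin{proof}
Let $C_\pm=I_n\otimes(A_\pm+\sigma^2I)$, and regard $\pi_\pm$ as functions of $x=X+\sigma Z$. The score has the parts
\[
s_0(x)=\frac{D(\pi_+-\pi_-)-x_0}{1+\sigma^2},\qquad s_*(x)=-(\pi_+C_+^{-1}+\pi_-C_-^{-1})x_* .
\]
Put $\eta=\pi_+(-x)-\pi_+(x)$. Then
\[
|s_0(x)+s_0(-x)|\le\frac{2D}{1+\sigma^2},\qquad s_*(x)+s_*(-x)=\eta\,(C_+^{-1}-C_-^{-1})x_* .
\]
We have $\|C_+^{-1}-C_-^{-1}\|_{\mathrm{op}}\le(\delta+\sigma^2)^{-2}$ and $\E|x_*|^4\le3(2n)^2(1+\sigma^2)^2$. The Cram\'er--Rao inequality in each coordinate of $x_*$ gives $\E|s_\sigma(x)|^2\ge2n/(1+\sigma^2)$. By Cauchy--Schwarz and $|\eta|\le1$, the ratio defining $\mathcal D$ is at most
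\[
\frac{2D^2}{n}+\frac{\sqrt3\,(\E|\eta|)^{1/2}}{\delta^4(1+\sigma^2)^2}.
\]
The first term tends to zero. The second is uniformly small for $\sigma\ge\sigma_0$ if $\sigma_0$ is large.

For $\sigma\le\sigma_0$, the posterior log-odds at $\pm x$ are
\[
\pm\frac{2Dx_0}{1+\sigma^2}+\tfrac12x_*^\T(C_-^{-1}-C_+^{-1})x_* .
\]
The first summand is of order $D^2=o(n)$ in probability. Given $S$, the second summand times $S$ is a sum of $n$ i.i.d.\ variables of bounded variance. Their mean is the divergence between the two distinct block laws $\cN(0,A_\pm+\sigma^2I)$, which is bounded below on $[0,\sigma_0]$. By Chebyshev's inequality, both $\pi_S(x)$ and $\pi_S(-x)$ tend to $1$ in probability. Hence $\E|\eta|\to0$ uniformly on this interval.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Claim~\ref{cl:defect} is the first statement. The blocks of the pair of outputs are exchangeable, so the cross-covariance of one block equals the average over all blocks.

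In Claims~\ref{cl:sde} and~\ref{cl:ode}, $\hat S$ is uniform and independent of $B_*$ or $z_*$, and it changes sign when the noise is negated. The linear approximations in these claims therefore have the stated cross-covariances, with the integral starting at $t_0\to0$. By Cauchy--Schwarz, replacing them by the true outputs changes the block average by $O(\sqrt{\Phi(-L)})+o(1)$ and by $o(1)$, respectively. Let $L\to\infty$.

The coordinate $X_0$ contributes at most $D^2+1=o(n)$ to either trace in \eqref{eq:rho}. Unit eigenvectors of $A_+$ and $A_-$ have squared inner product $\cos^22\theta$ for equal eigenvalues and $\sin^22\theta$ for different ones. Together with
\[
\int_0^\infty\frac{\alpha^2\,\dd t}{(1+\alpha t)^2}=\alpha,\qquad\int_0^\infty\frac{\delta\,\dd t}{(1+t)(1+\delta t)}=\frac{\delta\log(1/\delta)}{1-\delta},
\]
this gives \eqref{eq:rholimit}.
\end{proof}

\subsection{The deterministic sampler is anticorrelated for high-entropy data}

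\begin{proof}[Proof of Proposition~\ref{prop:ode}]
Assume $\kappa<\infty$, and define
\[
j(\lambda)=\frac{\E\langle z,u(\lambda)-z\rangle}{N\lambda},\qquad i(\lambda)=\frac{\E|r(\lambda)|^2}{N},\qquad w(\lambda)=\frac{e^{h(\lambda X+Z)/N}}{\sqrt{2\pi e}} .
\]
Since $((u-z)/\lambda)'=(z-r)/\lambda^2$, Cauchy--Schwarz gives $j'\ge(1-\sqrt i)/\lambda^2$.

The relation between mutual information and denoising error \cite{guo} states that $\frac{\dd}{\dd\lambda}h(\lambda X+Z)=\lambda\tr V_{\lambda^2}$. Also $\lambda^2\tr V_{\lambda^2}=N(1-i)$, because both sides are the mean squared error of estimating $Z$ from $\lambda X+Z$. Hence $w'=w(1-i)/\lambda$.

The vector $-r$ is the score of $\lambda X+Z$, so $Ni$ is its Fisher information. Stam's inequality \cite{dembo} says that entropy power times Fisher information is at least $N$, that is, $w^2i\ge1$. Therefore
\[
\Big(\frac{w-1}{\lambda}\Big)'=\frac{1-wi}{\lambda^2}\le\frac{1-\sqrt i}{\lambda^2}\le j' .
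\]
As $\lambda\to0$, we have $j\to\E\langle z,\bar x\rangle/N=0$. Also $(w-1)/\lambda\to0$, since $1\le w\le\sqrt{1+\lambda^2\bar\sigma^2}$. Thus $j\ge(w-1)/\lambda$ for all $\lambda>0$. Adding independent noise increases entropy, so $w\ge\lambda\bar\sigma e^{-\kappa}$. Letting $\lambda\to\infty$ and using \eqref{eq:tail},
\[
\E\langle z,\cT(z)\rangle\ge N\bar\sigma e^{-\kappa}.
\]

Only the odd part $\cT_{\mathrm o}(z)=(\cT(z)-\cT(-z))/2$ contributes to this expectation. By Cauchy--Schwarz, $\E|\cT_{\mathrm o}|^2\ge e^{-2\kappa}\tr\Sigma$. The identity $\E|\cT_{\mathrm o}|^2=\frac12(1-\rho)\tr\Sigma$ completes the proof.
\end{proof}

\subsection{A small score error can reverse the deterministic sampler}

\begin{proof}[Proof of Proposition~\ref{prop:fragile}]
Write $y=(y_0,y_*)\in\R\times\R^2$. The exact denoiser has $m_0=0$, and $m_*$ is a nonnegative multiple of $y_*$, with a factor depending only on $|y_*|$ and $t$. The exact flow is thus radial, and $\cT(z)=(0,z_*/|z_*|)$. For $L>0$ define
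\[
\hat m(y,t)=m(y,t)+\frac{\pi\sign(y_0)}{2Lt}\,\mathbf 1\{e^{-2L}\le t\le1\}\,\big(0,\,O_{\pi/2}\,y_*\big).
\]
This drift grows at most linearly. The stochastic equation has a strong solution, because $y_0=B_0$ and the drift is Lipschitz in $y_*$. So A.3 holds. Under \eqref{eq:obs}, $\E|y_*(t)|^2=t^2+2t\le3t$ for $t\le1$. Hence
\[
\varepsilon_1^2\le\frac{\pi^2}{4L^2}\int_{e^{-2L}}^1\frac3t\,\dd t=\frac{3\pi^2}{2L},
\]
and we choose $L=3\pi^2/(2\varepsilon^2)$.

In \eqref{eq:ode}, the coordinate $u_0=z_0$ is constant. The added term rotates $u_*$ with angular velocity $\pi\sign(z_0)/(2L\lambda)$ for $e^{-L}\le\lambda\le1$, so the total angle is $\frac\pi2\sign z_0$. Rotations commute with the radial flow. Given $z_0$, they also preserve the law of $u_*(\lambda)$. All marginals are therefore exact.

The output is $(0,\sign(z_0)\,O_{\pi/2}\,z_*/|z_*|)$, which is unchanged when $z$ is replaced by $-z$.
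\end{proof}

\end{document}
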